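# A penalty proof of duality for capacitated convex flows on locally finite networks and hypernetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex minimum cost flow problems on countably infinite networks have no duality gap when node degrees and arc capacities are finite and the arc costs are continuous, nondecreasing, zero at zero flow, and summable at capacity. Nourollahi and Ghate proved this for feasible problems by passing to the limit in the duality theorem for finite networks. We give a short, self-contained proof that uses no duality, minimax, or separation theorem. It minimizes a truncated cost plus a quadratic penalty on node imbalances, and reads the dual prices off the imbalances that remain. Value convergence follows from the same inequalities. So does strong duality, when the problem is feasible and the truncated optimal prices are dominated by a single admissible price. The proofs apply unchanged to hypernetworks under the corresponding assumptions.

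## 1 Introduction

We revisit the duality theory of Nourollahi and Ghate [12] for capacitated convex flows on countable networks with finite degrees. Under the assumptions recalled in Section 2, their main result says that a feasible problem has no duality gap [12, Theorem 4.6]. They add a boundedness condition under which the dual optimum is attained [12, Theorem 5.2], and they carry both results to hypernetworks [12, Theorems 7.7 and 7.8]. We first review the available routes to the main result and what each one depends on.

The proof in [12] arranges the network in layers and cuts it off at an artificial node. It shows that the optimal values of these truncations converge, normalizes the price of the artificial node, and compares the truncated duals with the infinite one. The gap of each truncation is closed by citing the theorem of Minty and Rockafellar for finite networks, or its counterpart for monotropic programs in the case of hypernetworks [1, Propositions 9.4 and 9.19]. Ghate [7] develops the truncation approach for countably infinite monotropic programs.

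Later work treats larger classes of problems. Luc and Volle [10] study extended infinite monotropic problems. Their abstract reports a zero gap with finitely supported dual variables and an application to infinite networks. The zero gap and value convergence results of [12] can also be deduced from Corollary 3.3 of Dinh, Goberna, López, and Volle [4], whose proof uses conjugate functions and the theory of quasicontinuous convex functions. A further route combines compactness with the limiting formula of Goberna and Volle [8, Proposition 2.1], which rests on biconjugation of the value function.

The quickest derivation we know by citation applies the minimax theorem of Kneser and Fan [9, 5] to the Lagrangian function. However, exchanging the infimum and the supremum is the whole content of the result, so this moves the work into the cited theorem. The usual proofs of that theorem first reduce to finitely many functions by compactness and then use a separation theorem or an induction.

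### 1.1 Our contributions and paper organization

Our contribution is a proof of the main result that consists of one first-order inequality (Lemma 4.1) and one intersection of nested compact sets (Theorem 4.2). A single integer $n$ serves as both the horizon and the penalty weight. As a result, duality for a finite network is never needed, even as an intermediate step. The prices are given by a formula, so there is no separating hyperplane to find or normalize.

The ingredients are classical. The quadratic penalty goes back to Courant [3]. Its minimizers are well known to supply dual solutions of finite convex programs (see Fiacco and McCormick [6]), and McShane [11] used it to prove the Lagrange multiplier rule. Calder [2], following Nikaidô, proves a finite-dimensional minimax theorem by a similar variation of squared violations. The intersection argument is standard in minimax theory. We claim only the arrangement of these ideas into a direct proof of the theorems of [12].

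Sections 2 and 3 give the model and weak duality. Section 4 proves the absence of a gap and obtains value convergence as a corollary. Section 5 proves strong duality for feasible problems under a domination condition, and Section 6 checks that condition for a shortest path problem with bounded marginal costs. Section 7 covers hypernetworks. No result cited above is used in a proof.

## 2 Problem formulation

The model is that of [12]. Let $(\mathcal N,\mathcal A)$ be a countable directed network in which every node meets finitely many arcs. Node $i$ has a supply $b_i\in\mathbb R$. Arc $(i,j)$ has a capacity $0\le u_{ij}<\infty$ and a continuous, convex, nondecreasing cost $c_{ij}:[0,u_{ij}]\to\mathbb R$ with $c_{ij}(0)=0$. In particular, costs are nonnegative. We assume throughout that

**H1.** $\sum_{(i,j)\in\mathcal A}c_{ij}(u_{ij})<\infty$.

The box $\mathcal U\triangleq\prod_{(i,j)\in\mathcal A}[0,u_{ij}]$ is convex, and by Tychonoff's theorem it is compact in the product topology. For $x\in\mathcal U$, define the total cost and the *imbalance* at node $i$ by

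$$C(x)\triangleq\sum_{(i,j)\in\mathcal A}c_{ij}(x_{ij}),\qquad r_i(x)\triangleq b_i-\sum_{\{j\mid(i,j)\in\mathcal A\}}x_{ij}+\sum_{\{j\mid(j,i)\in\mathcal A\}}x_{ji}.$$

With the convention $\inf\emptyset=\infty$, the primal problem is

$$(P)\qquad V\triangleq\inf\{C(x)\mid x\in\mathcal U,\ r_i(x)=0\text{ for all }i\in\mathcal N\}.$$

Each $r_i$ is an affine function of finitely many coordinates. On $\mathcal U$ it satisfies

$$|r_i(x)|\le w_i\triangleq|b_i|+\sum_{\{j\mid(i,j)\in\mathcal A\}}u_{ij}+\sum_{\{j\mid(j,i)\in\mathcal A\}}u_{ji}.\tag{1}$$

The space of admissible prices is

$$Y\triangleq\Big\{y\in\mathbb R^{\mathcal N}\ \Big|\ \sum_{i\in\mathcal N}w_i|y_i|<\infty\Big\}.$$

Membership in $Y$ is the conjunction of hypotheses H2 and H3 of [12]. Every finitely supported price belongs to $Y$. By H1 and (1), the series in the Lagrangian function

$$L(x;y)\triangleq C(x)+\sum_{i\in\mathcal N}y_ir_i(x),\qquad x\in\mathcal U,\ y\in Y,$$

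converge absolutely. The dual problem is

$$(D)\qquad W\triangleq\sup_{y\in Y}\phi(y),\qquad\text{where }\ \phi(y)\triangleq\inf_{x\in\mathcal U}L(x;y).$$

## 3 Weak duality

**Proposition 3.1** (Weak duality). *Under the assumptions of Section 2, $W\le V$.*

*Proof.* If $x$ is feasible and $y\in Y$, then $\phi(y)\le L(x;y)=C(x)$. □

## 4 Absence of a duality gap

Choose any finite sets $\mathcal N_1\subseteq\mathcal N_2\subseteq\cdots$ with union $\mathcal N$. Let $\mathcal A_n$ be the set of arcs with an end in $\mathcal N_n$. These sets are finite and increase to $\mathcal A$. We identify a vector in $\mathbb R^{\mathcal N_n}$ with its extension by zeros, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For $x\in\mathcal U$ and $y\in\mathbb R^{\mathcal N_n}$, put

$$C_n(x)\triangleq\sum_{(i,j)\in\mathcal A_n}c_{ij}(x_{ij}),\qquad R_n(x)\triangleq(r_i(x))_{i\in\mathcal N_n},\qquad L_n(x;y)\triangleq C_n(x)+\langle y,R_n(x)\rangle.$$

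The penalized cost

$$Q_n(x)\triangleq C_n(x)+n\|R_n(x)\|^2$$

is a finite sum of continuous functions, so it has a minimizer $x^n$ on $\mathcal U$. Define

$$q_n\triangleq Q_n(x^n),\qquad y^n\triangleq 2nR_n(x^n).$$

We call $y^n$ the *penalty price*.

**Lemma 4.1.** *The flow $x^n$ minimizes $L_n(\cdot\,;y^n)$ over $\mathcal U$, and $\phi(y^n)\ge q_n$.*

*Proof.* Fix $x\in\mathcal U$ and let $d\triangleq R_n(x)-R_n(x^n)$. Since $C_n$ is convex and $R_n$ is affine, for $0<t\le1$ we have

$$0\le\frac{Q_n\big((1-t)x^n+tx\big)-Q_n(x^n)}{t}\le C_n(x)-C_n(x^n)+\langle y^n,d\rangle+nt\|d\|^2.$$

Letting $t\downarrow0$ gives $L_n(x;y^n)\ge L_n(x^n;y^n)$. Because $C\ge C_n$, it follows that

$$L(x;y^n)\ge L_n(x^n;y^n)=C_n(x^n)+2n\|R_n(x^n)\|^2\ge q_n.$$

Now take the infimum over $x$. □

**Theorem 4.2** (Zero duality gap). *Under the assumptions of Section 2,*

$$\lim_{n\to\infty}q_n=\lim_{n\to\infty}\phi(y^n)=W=V\quad\text{in }[0,\infty].$$

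*If $(P)$ is feasible, then it has an optimal solution and $0\le W=V<\infty$.*

*Proof.* Since $0\le Q_n\le Q_{n+1}$, the numbers $q_n$ increase to some $q\in[0,\infty]$. Lemma 4.1 and Proposition 3.1 give

$$q_n\le\phi(y^n)\le W\le V.$$

If $q=\infty$, the equalities follow, and $(P)$ is infeasible by H1. So assume that $q<\infty$. It suffices to find a feasible flow of cost at most $q$.

The sets $\{x\in\mathcal U\mid Q_n(x)\le q\}$ are closed and decreasing, and the $n$th one contains $x^n$. As $\mathcal U$ is compact, they have a common point $\bar x$. Thus

$$C_n(\bar x)+n\|R_n(\bar x)\|^2\le q\qquad\text{for every }n.$$

For each node $i$, this gives $r_i(\bar x)^2\le q/n$ for all large $n$, so $\bar x$ is feasible. It also gives $C(\bar x)=\lim_nC_n(\bar x)\le q$. □

This completes the proof of [12, Theorem 4.6]. Value convergence, which is a step toward that theorem in [12], is now a consequence. Consider the truncated problems

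$$(P_n)\qquad V_n\triangleq\inf\{C_n(x)\mid x\in\mathcal U,\ R_n(x)=0\},$$

$$(D_n)\qquad W_n\triangleq\sup_{y\in\mathbb R^{\mathcal N_n}}\phi_n(y),\qquad\text{where }\ \phi_n(y)\triangleq\min_{x\in\mathcal U}L_n(x;y).$$

They involve only the flows on $\mathcal A_n$. When $\mathcal N_n$ consists of the first $n$ layers, they are the truncations of [12]. Indeed, the balance equation of the artificial node there is the sum of the other balance equations, and the truncated dual there is defined with the price of that node set to zero.

**Corollary 4.3** (Value convergence). *Under the assumptions of Section 2, $\phi_n=\phi$ on $\mathbb R^{\mathcal N_n}$, and*

$$q_n\le W_n\le V_n\le V.\tag{2}$$

*Hence $V_n\to V$ and $W_n\to W$.*

*Proof.* For $y\in\mathbb R^{\mathcal N_n}$, the difference $L(x;y)-L_n(x;y)$ is the cost of the arcs outside $\mathcal A_n$. It is nonnegative, and setting the flows on those arcs to zero makes it vanish without changing $L_n(x;y)$. Thus $\phi_n(y)=\phi(y)$, and Lemma 4.1 gives $q_n\le W_n$.

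If $x\in\mathcal U$ and $R_n(x)=0$, then $\phi_n(y)\le C_n(x)$, so $W_n\le V_n$. A flow feasible to $(P)$ is feasible to $(P_n)$, and $C_n\le C$, so $V_n\le V$. The limits follow from (2) and Theorem 4.2. □

## 5 Strong duality

**Theorem 5.1** (Strong duality). *Under the assumptions of Section 2, suppose that $(P)$ is feasible. For each $n$, let $z^n$ be either an optimal solution of $(D_n)$ or the penalty price $y^n$. Suppose that some $v\in Y$ satisfies $|z_i^n|\le v_i$ for all $i$ and $n$. Then $(D)$ has an optimal solution, and $W=V$.*

*Proof.* In either case $\phi(z^n)\ge q_n$, by Corollary 4.3 or Lemma 4.1. A diagonal argument gives a subsequence $z^{n_k}$ that converges at every node. Its limit $\bar z$ satisfies $|\bar z_i|\le v_i$, so $\bar z\in Y$.

Fix $x\in\mathcal U$. By (1), we have $|z_i^nr_i(x)|\le v_iw_i$, and these bounds are summable. Dominated convergence for series and Theorem 4.2 yield

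$$L(x;\bar z)=\lim_{k\to\infty}L(x;z^{n_k})\ge\lim_{k\to\infty}q_{n_k}=V.$$

Hence $\phi(\bar z)\ge V$, and weak duality gives $\phi(\bar z)=W=V$. □

Theorem 5.2 of [12] is the case in which $z^n$ is the dual member of a given complementary optimal pair for $(P_n)$ and $(D_n)$. That theorem also assumes a regular feasible flow, in order to ensure that such pairs exist. The proof above needs neither regularity nor complementarity, and penalty prices always exist.

**Remark 5.2.** The domination condition cannot simply be omitted. Take the path $1\to2\to\cdots$ with $b_1=1$, all other supplies zero, all capacities $2$, and $c_{i,i+1}(s)=s/(i(i+1))$. Here $Y=\ell_1$, and the only feasible flow equals $1$ on every arc. If $\phi(y)=V$, this flow minimizes $L(\cdot\,;y)$. Varying one arc then gives $y_i-y_{i+1}=1/(i(i+1))$. Thus $y_i-1/i$ is constant, which is impossible for $y\in\ell_1$.

## 6 Application to an infinite-horizon shortest path problem

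Penalty prices can be bounded directly, so the application in [12, Section 6] also needs no finite-dimensional duality.

Let $\mathcal N$ be the disjoint union of sets $S_1,S_2,\ldots$, each with at most $K$ nodes. Every arc leads from some $S_m$ to $S_{m+1}$ and has capacity $1$, and every node has an outgoing arc. The supplies are positive, with total $\beta<1$. An arc leaving $S_m$ has cost $c_{ij}=\lambda^{m-1}f_{ij}$, where $0<\lambda<1$. The costs satisfy the assumptions of Section 2. Dividing the supply and inflow of each node among its outgoing arcs gives a feasible flow. Also $1\le w_i\le1+2K$, so $Y=\ell_1$.

**Proposition 6.1.** *In this problem, suppose that the right derivatives satisfy $f_{ij}^+(\beta)\le M<\infty$ for all arcs. Then $(D)$ has an optimal solution, and $W=V$.*

*Proof.* Take $\mathcal N_n=S_1\cup\dots\cup S_n$. Fix $n$ and write $x=x^n$ and $y=y^n$. The function $L_n(\cdot\,;y)$ is separable over arcs, so Lemma 4.1 shows that, for each $(i,j)\in\mathcal A_n$,

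$$x_{ij}\ \text{ minimizes }\ c_{ij}(s)-(y_i-y_j)s\ \text{ over }s\in[0,1].\tag{3}$$

We first show that $y\ge0$. If $y_i<0$, then $i\in\mathcal N_n$ and $r_i(x)<0$, so some arc $(i,j)$ has $x_{ij}>0$. Comparing with $s=0$ in (3) gives $y_j\le y_i<0$. Repeating this step leads to a negative price in $S_{n+1}$, where $y$ vanishes. This is a contradiction.

Hence $r_i(x)\ge0$ on $\mathcal N_n$. Summing over $\mathcal N_m$ for $m\le n$ shows that the total flow from $S_m$ to $S_{m+1}$ is at most $\beta<1$. For any arc $(i,j)$ leaving such an $S_m$, condition (3) and convexity therefore give

$$y_i-y_j\le c_{ij}^+(x_{ij})\le c_{ij}^+(\beta)\le\lambda^{m-1}M.$$

Adding these inequalities along a path from $i\in S_m$ to $S_{n+1}$ yields

$$0\le y_i\le v_i\triangleq\frac{M\lambda^{m-1}}{1-\lambda}.$$

This bound also holds for $m>n$, where $y_i=0$. Since $\sum_iv_i\le KM/(1-\lambda)^2$, Theorem 5.1 applies. □

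## 7 Extension to infinite hypernetworks

We now take the model of [12, Section 7.1]. The sets $\mathcal N$ of nodes and $\mathcal A$ of hyperarcs are countable, and every node meets finitely many hyperarcs. Hyperarc $e$ has a finite set $\mathrm T_e$ of tails with gains $\mu_i(e)\ge0$ and a finite set $\mathrm H_e$ of heads with gains $g_i(e)\ge0$. The capacities $u_e$ and costs $c_e$ satisfy the assumptions of Section 2, including H1. A hyperarc that meets no node affects neither $V$ nor $\phi$, and we discard it. Set

$$r_i(x)\triangleq b_i-\sum_{\{e\mid i\in\mathrm T_e\}}\mu_i(e)x_e+\sum_{\{e\mid i\in\mathrm H_e\}}g_i(e)x_e,$$

$$w_i\triangleq|b_i|+\sum_{\{e\mid i\in\mathrm T_e\}}\mu_i(e)u_e+\sum_{\{e\mid i\in\mathrm H_e\}}g_i(e)u_e.$$

Let $\mathcal A_n$ be the set of hyperarcs with a head or a tail in $\mathcal N_n$. Define everything else as in Sections 2 and 4, with $e$ in place of $(i,j)$. This reproduces the price space and the primal and dual problems of [12, Section 7]. When $\mathcal N_n$ consists of the first $n$ layers, it also reproduces their truncations.

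**Theorem 7.1** (Zero duality gap and strong duality). *Under the assumptions of this section, $W=V$, $V_n\to V$, and $W_n\to W$. If $(P)$ is feasible, then it has an optimal solution and $0\le W=V<\infty$. If, in addition, there are prices $z^n$ and a dominating $v\in Y$ as in Theorem 5.1, then $(D)$ has an optimal solution.*

*Proof.* Apart from the assumptions on costs and capacities, the proofs of Proposition 3.1, Lemma 4.1, Theorem 4.2, Corollary 4.3, and Theorem 5.1 use three facts about the network:

1. The sets $\mathcal A_n$ are finite and increase to $\mathcal A$.
2. For $i\in\mathcal N_n$, the imbalance $r_i$ is an affine function of the flows on $\mathcal A_n$.
3. The bound $|r_i|\le w_i$ holds on $\mathcal U$.

All three hold here, so those proofs apply word for word. □

Theorem 7.1 contains Theorems 7.7 and 7.8 of [12].
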